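\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{eg}{Example}

\newcommand{\Td}{T_{\mathrm{dw}}}
\newcommand{\Tt}{T_{\mathrm{2w}}}
\newcommand{\Ts}{T_{\mathrm{set}}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\here}{\mathsf{here}}
\newcommand{\nxt}{\mathsf{next}}

\title{The Worst-Case Effect of Variable Substitution\\ on Backtracking Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Variable substitution} removes from a binary Constraint Satisfaction Problem (CSP) a variable that is a function of another one. Zhang and Yap showed that it can only strengthen arc consistency, and suggested that the occasional slowdown in their experiments comes from the variable ordering heuristic. We show that a slowdown can occur under every heuristic, and we determine its worst case exactly.

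We consider unsatisfiable problems with domain size at most $d$, and count the leaves of a smallest search tree of a solver that maintains arc consistency and does not learn. With $d$-way branching, a problem with $S$ leaves can need $1+(d-1)+\cdots+(d-1)^{S-1}$ leaves after elimination, and never more. With 2-way branching, the exact worst case is given by a recurrence. It is $S$ for $d\le 3$. For even $d$ it is at most $S^{\log_2(1+d/2)}$, with equality when $S$ is a power of two. For every fixed $d\ge4$, elimination can cost an optimal 2-way solver a factor exponential in the number of variables, whereas it can save only a polynomial factor. Elimination through bi-functional constraints never enlarges a smallest tree.
\end{abstract}

\section{Introduction}

A binary constraint is functional when the value of one of its variables determines the value of the other. An example is $y = x \bmod 2$. Such a constraint makes $y$ redundant, since any condition on $y$ can be restated as a condition on $x$. Zhang and Yap \cite{ZY} developed this observation into a preprocessing method for Constraint Satisfaction Problems (CSPs). Their algorithms substitute the dependent variables away and pass the remaining variables to a backtracking solver that maintains arc consistency.

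The reduced problem has fewer variables and no more constraints. Arc consistency prunes it at least as much as it prunes the original \cite[Proposition 2]{ZY}. In the experiments of \cite{ZY} it was usually much easier to solve. On a few instances, however, it was harder. The explanation offered there is that elimination alters the constraint graph and may thereby mislead the variable ordering heuristic. It is natural to ask whether the guarantee on pruning can be improved to a guarantee on search, given a good enough heuristic.

We find the best possible guarantee of this kind. To take the heuristic out of the question, we consider unsatisfiable problems and let the solver make optimal branching decisions. The cost of a problem is then the number of leaves in a smallest search tree. Suppose that the domains have size at most $d$ and that the cost before elimination is $S$. The largest possible cost afterwards depends on the branching scheme.

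\begin{itemize}
\item With \emph{$d$-way branching} (one branch for each value), it is exactly $1+(d-1)+\cdots+(d-1)^{S-1}$. Already for $d=3$ this is $2^S-1$.
\item With \emph{2-way branching} ($x=a$ or $x\ne a$), it is exactly a number $H_d(S)$ defined by a recurrence. We have $H_d(S)=S$ for $d\le3$. For even $d$ we have $H_d(S)\le S^{\log_2(1+d/2)}$, with equality when $S$ is a power of two.
\item With \emph{set branching} ($x\in Q$ or $x\notin Q$), the cost never increases.
\end{itemize}

The loss arises because an eliminated variable is also a decision that the solver can no longer take. In the example, a single decision on $y$ separates the odd values of $x$ from the even ones. In our extremal problems the functional constraints form a matching and the reduced problem is unique, so a better elimination ordering does not help.

We also bound the gain. For fixed $d$, elimination saves an optimal 2-way solver at most a factor polynomial in the number $n$ of variables. For fixed $d\ge 4$, it can cost the same solver a factor $2^{\Omega(n)}$. A $d$-way solver, in contrast, can gain a superpolynomial factor.

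Section~\ref{sec:prelim} defines search cost and elimination. Section~\ref{sec:upper} proves the upper bounds on the slowdown, and Section~\ref{sec:lower} constructs problems that attain them. The gain is the subject of Section~\ref{sec:gain}. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

A binary CSP $P=(N,D,C)$ has $n$ variables and a finite domain $D_v$ of size at most $d$ for each $v\in N$, where $d\ge2$. It has one constraint $c_{uv}$ on each pair of distinct variables. A constraint that is not mentioned allows all pairs. A value $b$ of $v$ is a \emph{support} of a value $a$ of $u$ if $(a,b)\in c_{uv}$. Following \cite{ZY}, $c_{ij}$ is \emph{functional on $j$} if no value of $i$ has two supports in $D_j$. It is \emph{bi-functional} if it is functional on both variables.

A \emph{box} $B$ gives each variable $v$ a set $B_v\subseteq D_v$. Boxes are ordered by componentwise inclusion, and $B[v:Q]$ is $B$ with $B_v$ replaced by $Q$. A box is \emph{arc consistent} if its sets are nonempty and, for all $u\neq v$, each value in $B_u$ has a support in $B_v$. A box \emph{fails} if it contains no arc consistent box. Otherwise it contains a largest one, $\ac(B)$. Repeated deletion of unsupported values reaches $\ac(B)$, or empties a set if $B$ fails.

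A \emph{branching} of a set is a partition into at least two nonempty parts. We use three schemes. In a \emph{$d$-way} branching all parts are singletons. A \emph{set} branching has two parts. A \emph{2-way} branching has two parts, at least one of which is a singleton.

\begin{definition}
Fix a scheme and an unsatisfiable CSP $P$. The \emph{cost} $T(P,B)$ of a box $B$ is $1$ if $B$ fails. Otherwise
\[
T(P,B)=\min\ \sum_r T\bigl(P,\ac(B)[v:Q_r]\bigr),
\]
where the minimum is over all variables $v$ and all branchings $(Q_r)$ of $\ac(B)_v$ in the scheme. We put $T(P)=T(P,D)$ and write $\Td$, $\Tt$ and $\Ts$ for the three schemes.
\end{definition}

Thus $T(P)$ is the least number of failures that a solver maintaining arc consistency \cite{SF} can achieve with any dynamic ordering of variables and values.

\begin{property}\label{prop:cost}
In each scheme:
\begin{itemize}
\item[(a)] $A\subseteq B$ implies $T(P,A)\le T(P,B)$;
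\item[(b)] $T(P,B)\le\sum_r T(P,B[v:Q_r])$ for every branching $(Q_r)$ of $B_v$ in the scheme.
\end{itemize}
Moreover, $\Ts(P,B)\le\Tt(P,B)\le\Td(P,B)$.
\end{property}

\begin{proof}
A branching, restricted to a nonempty subset, either has a single nonempty part or is a branching in the same scheme. For (a), use induction on $B$. If $A$ does not fail, then $\ac(A)\subseteq\ac(B)$, and we restrict an optimal branching of $\ac(B)$ to $\ac(A)$. For (b), if $B$ does not fail, restrict the given branching to $\ac(B)$ and apply (a). The last statement follows from (b) by induction, since a $d$-way branching is a succession of 2-way branchings, and these are set branchings.
\end{proof}

\begin{definition}
A \emph{reduction} of $P$ is a problem $P'$ obtained by any sequence of the following steps.
\begin{itemize}
\item \emph{Deletion.} Remove a value that has no support at some other variable.
\item \emph{Elimination.} Choose a current constraint $c_{ij}$ that is the graph of a function $f:D_i\to D_j$. For each $k\ne i,j$, replace $c_{ik}$ by $\{(a,c)\in c_{ik} \mid (f(a),c)\in c_{jk}\}$. Then drop $j$ and its constraints.
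\end{itemize}
\end{definition}

A constraint functional on $j$ becomes the graph of a function once the unsupported values of $i$ are deleted. So the definition describes the problem that is solved in \cite[Proposition 1]{ZY}, where the eliminated variables are ignored. It allows any elimination ordering, and it allows the use of constraints that become functional along the way. A reduction of an unsatisfiable problem is unsatisfiable.

Each variable $i$ of $P'$ represents a \emph{cluster} $K_i\subseteq N$. Initially $K_i=\{i\}$, and an elimination merges $K_j$ into $K_i$. Composing the functions used gives a map $g_v:D'_i\to D_v$ for each $v\in K_i$, with $g_i$ the identity. The assignment $v\mapsto g_v(a)$ to $K_i$ is the \emph{expansion} of $a\in D'_i$.

\begin{property}\label{prop:cluster}
Let $i\neq k$ be variables of a reduction $P'$ of $P$.
\begin{itemize}
\item[(a)] Every expansion satisfies the constraints of $P$ inside its cluster.
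\item[(b)] Values $a\in D'_i$ and $c\in D'_k$ satisfy $c'_{ik}$ if and only if their expansions satisfy all constraints of $P$ between $K_i$ and $K_k$.
\item[(c)] An assignment to a cluster that uses no deleted value and satisfies the constraints of $P$ inside the cluster is an expansion.
\end{itemize}
\end{property}

\begin{proof}
The statements hold initially and are preserved by a deletion. Consider the elimination of $j$ by $f:D_i\to D_j$. The formula for the new constraints gives (b). Statement (a) follows from the old (a) and (b), as $(a,f(a))\in c_{ij}$. By the old (c), an assignment to $K_i\cup K_j$ as in (c) consists of the expansions of some $a\in D_i$ and $b\in D_j$. By the old (b), $(a,b)\in c_{ij}$. Hence $b=f(a)$.
\end{proof}

\section{Upper Bounds on the Cost after Elimination}
\label{sec:upper}

\begin{definition}
For $S\ge1$, let $G_d(S)=\sum_{h=0}^{S-1}(d-1)^h$. Let $H_d(1)=1$ and, for $S\ge 2$,
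\[
H_d(S)=\max_{\substack{S_0+S_1=S\\ a_0+a_1=d}}\ \min\bigl\{a_0H_d(S_0)+H_d(S_1),\ \ H_d(S_0)+a_1H_d(S_1)\bigr\},
\]
where $S_0,S_1,a_0,a_1$ are positive integers.
\end{definition}

Both functions are strictly increasing in $S$. The recurrence reflects the two ways in which a 2-way solver can imitate a split into parts of sizes $a_0$ and $a_1$. It tries the values of one part individually and is then left with the other part.

\begin{theorem}\label{th:upper}
Let $P$ be unsatisfiable, let $P'$ be a reduction of $P$, and suppose that $P$ has cost at most $S$ in one of the three schemes. Then
\[
\Ts(P')\le S,\qquad \Tt(P')\le H_d(S),\qquad \Td(P')\le G_d(S).
\]
If all eliminations use bi-functional constraints, then $T(P')\le T(P)$ in each scheme.
\end{theorem}

\begin{proof}
For a box $B'$ of $P'$, let $g(B')$ be the box of $P$ that gives $v\in K_i$ the set $g_v(B'_i)$. If $B'$ is arc consistent, then so is $g(B')$, by Property~\ref{prop:cluster}(a,b). This is essentially Proposition 2 of \cite{ZY}.

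We prove the three bounds for the cost of any box $B'$ with $g(B')\subseteq B$, by induction on $S=\Ts(P,B)$. They are immediate if $B'$ fails. Otherwise let $A'=\ac(B')$. Then $B$ does not fail, and $g(A')\subseteq\ac(B)$. Take an optimal set branching $(Q_0,Q_1)$ of $\ac(B)$, say on $v\in K_i$, with costs $S_0+S_1=S$. Put
\[
R_b=\{a\in A'_i\mid g_v(a)\in Q_b\},\qquad a_b=|R_b|\qquad(b=0,1).
\]
We have $g(A'[i:R_b])\subseteq\ac(B)[v:Q_b]$. So the induction hypothesis applies, with $S_b$, to every box contained in $A'[i:R_b]$. If $R_0$ or $R_1$ is empty, it applies to $A'$ and we are done. Otherwise $a_0,a_1\ge1$ and $a_0+a_1\le d$.

The set branching $(R_0,R_1)$ costs at most $S_0+S_1$. With 2-way branching, splitting off the values of $R_0$ one at a time costs at most $a_0H_d(S_0)+H_d(S_1)$. The same can be done with $R_1$, and the smaller bound is at most $H_d(S)$. For $d$-way branching, assume $S_0\ge S_1$. Branching on $i$ costs at most
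\[
(d-1)G_d(S_0)+G_d(S_1)\ \le\ (d-1)G_d(S-1)+G_d(1)\ =\ G_d(S).
\]
The inequality holds because the increments of $G_d$ are nondecreasing, which gives $G_d(S_1)-G_d(1)\le G_d(S-1)-G_d(S_0)$.

In the bi-functional case every $g_v$ is injective. The preimage of a branching then has a single nonempty part or is a branching in the same scheme. The same induction gives $T(P',B')\le T(P,B)$.
\end{proof}

To evaluate $H_d$, and again in Section~\ref{sec:gain}, we use
\begin{equation}\label{eq:power}
x^p+(2^p-1)y^p\le(x+y)^p\qquad(x\ge y>0,\ p\ge1).
\end{equation}
This is an equality at $x=y$, and $(x+y)^p-x^p$ is nondecreasing in $x$.

\begin{proposition}\label{prop:H}
If $d\le3$, then $H_d(S)=S$. If $d\ge4$ is even and $p=\log_2(1+d/2)$, then $H_d(S)\le S^p$, with equality when $S$ is a power of two.
\end{proposition}

\begin{proof}
We have
\[
\min\{a_0X+Y,\ X+a_1Y\}=X+Y+E,\qquad E=\min\{(a_0-1)X,\ (a_1-1)Y\}.
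\]
If $d\le3$, then $E=0$, which proves the first statement.

Let $d\ge4$ be even. The choice $a_0=a_1=d/2$ gives $H_d(2S)\ge2^pH_d(S)$, so only the upper bound remains. By induction it suffices to show $X+Y+E\le(x+y)^p$ for $X=x^p$, $Y=y^p$ and $x\ge y>0$. If $d=4$, then $E\le Y$ and \eqref{eq:power} applies. If $d\ge6$, then $p\ge2$ and
\[
E\le\sqrt{(a_0-1)(a_1-1)XY}\le(d/2-1)\sqrt{XY}=(2^p-2)(xy)^{p/2}.
\]
So we need $(x+y)^p-x^p-y^p\ge(2^p-2)(xy)^{p/2}$. This inequality is known (see \cite{Jam}), and we include a proof. By homogeneity take $x=e^u$ and $y=e^{-u}$ with $u\ge0$. Equality holds at $u=0$, and the right side is constant. The derivative of the left side is $p$ times
\[
(x+y)^{p-1}(x-y)-(x^p-y^p).
\]
To find the sign of this homogeneous expression, rescale so that $x+y=1$. It becomes
\[
xy\left(\frac{1-x^{p-1}}{1-x}-\frac{1-y^{p-1}}{1-y}\right),
\]
which is nonnegative because $t^{p-1}$ is convex.
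\end{proof}

For odd $d$, the value $H_d(S)$ lies between $H_{d-1}(S)$ and $H_{d+1}(S)$.

\section{Problems that Attain the Bounds}
\label{sec:lower}

We start from an unsatisfiable formula in conjunctive normal form and make each Boolean variable a function of a variable with $d$ values. The difficulty is that long clauses must be expressed by binary constraints on small domains. This needs auxiliary variables, and the solver may exploit them, both by propagation and by branching. An exact bound requires an encoding from which it gains nothing.

\subsection{Encoding Clauses by Binary Constraints}

A \emph{chain} with input conditions $I_1,\dots,I_w$ consists of variables $u_1,\dots,u_w$ with values $\idle$, $\here$ and $\nxt$, except that $u_w$ lacks $\nxt$. Its constraints are
\[
u_h=\here\ \Rightarrow\ I_h,\qquad\qquad u_h=\nxt\ \Rightarrow\ u_{h+1}\ne\idle\quad(h<w).
\]
If $u_1$ is not idle, some input must hold.

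\begin{definition}\label{def:construction}
Let $d\ge3$ and $M\ge2$. Let $\varphi$ be an unsatisfiable set of nonempty, ordered clauses over $y_1,\dots,y_m$. Let $f_1,\dots,f_m$ map $\{0,\dots,d-1\}$ onto $\{0,1\}$. The problem $P(\varphi,f,M)$ has the Boolean variables $y_t$, \emph{main} variables $x_t\in\{0,\dots,d-1\}$, and the constraints $y_t=f_t(x_t)$. For each clause $\ell_1\vee\dots\vee\ell_w$ it also has a \emph{gadget} on new variables, made of
\begin{itemize}
\item $M$ chains $z_{r,1},\dots,z_{r,w}$ ($1\le r\le M$), each with inputs $\ell_1,\dots,\ell_w$, and
\item a chain $s_1,\dots,s_M$ with inputs $z_{1,1}\ne\idle,\ \dots,\ z_{M,1}\ne\idle$, in which $s_1$ lacks the value $\idle$.
\end{itemize}
\end{definition}

Write $P$ for this problem and $P'$ for the result of eliminating all $y_t$. In $P'$, a literal on $y_t$ is read as a condition on $x_t$.

Before and after substitution, each gadget constraint has the form $u=\alpha\Rightarrow v\in Q$, where $Q\ne\emptyset$ and both domains have at least two values. Such a constraint supports all values and is functional on neither variable. Also, no $f_t$ is injective. Hence the eliminations of the $y_t$ are the only steps ever available, and \emph{every maximal reduction of $P$ ends in $P'$}.

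A \emph{decision tree} for $\varphi$ queries Boolean variables until the answers falsify a clause.

\begin{property}\label{prop:easy}
$P$ is unsatisfiable. If $\varphi$ has a decision tree with $S$ leaves, then $P$ has cost at most $S$ in each scheme.
\end{property}

\begin{proof}
Suppose that a box makes all literals of a clause false. Arc consistency removes $\here$ from every $z_{r,h}$ of its gadget. It then removes $\nxt$, working backwards along each chain. Now every $z_{r,1}$ is idle, and the same argument empties the domain of $s_1$. So the box fails. A query is a branching in all three schemes, and Property~\ref{prop:cost}(b) applies.
\end{proof}

We next show that lower bounds for $P'$ can be proved by looking at the main variables alone. A \emph{main box} $\sigma$ gives each $x_t$ a nonempty set $\sigma_t$. A literal on $x_t$ is \emph{true} in $\sigma$ if all values of $\sigma_t$ satisfy it, and \emph{false} if none does. If $\ell$ is not false, $\sigma|\ell$ is obtained by removing the values that violate $\ell$. A clause is \emph{satisfied} if it has a true literal, and \emph{falsified} if all its literals are false. An index $t$ is \emph{undetermined} if $f_t(\sigma_t)=\{0,1\}$. Given a function $F$ on main boxes, $\sigma$ is \emph{tight} if $F(\tau)<F(\sigma)$ for all main boxes $\tau\subsetneq\sigma$.

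\begin{proposition}\label{prop:main}
Fix the $d$-way or the 2-way scheme. Let $F$ be a positive function on main boxes such that
\begin{itemize}
\item[(F1)] $F(\sigma)\le1$ whenever $\sigma$ falsifies a clause.
\end{itemize}
Suppose that the following hold for every tight $\sigma$ that falsifies no clause.
\begin{itemize}
\item[(F2)] $F(\sigma)\le\sum_r F(\sigma[x_t:Q_r])$ for each $t$ and each branching $(Q_r)$ of $\sigma_t$ in the scheme.
\item[(F3)] In each clause not satisfied by $\sigma$, we have $F(\sigma|\ell)\ge F(\sigma)/M$ for the last non-false literal $\ell$ ($d$-way scheme), or for every non-false literal $\ell$ (2-way scheme).
\end{itemize}
Then $T(P')\ge F(\sigma^{0})$, where $\sigma^0$ is the main box of full domains.
\end{proposition}

\begin{proof}
A \emph{position} $(r,h)$ of a gadget stands for the following assignment to its variables:
\[
s_1=\dots=s_{r-1}=\nxt,\quad s_r=\here,\qquad z_{r,1}=\dots=z_{r,h-1}=\nxt,\quad z_{r,h}=\here,
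\]
with all others idle. It satisfies all constraints inside the gadget, and its only demand on the main variables is $\ell_h$.

A \emph{state} consists of a main box $\sigma$ and, for each clause $C$, one of two kinds of record.
\begin{itemize}
\item $C$ is \emph{settled}. It has a single active position $(r,h)$, and $\ell_h$ is true in $\sigma$.
\item $C$ is \emph{open} with a nonempty set $R_C\subseteq\{1,\dots,M\}$. Its active positions are all $(r,h)$ with $r\in R_C$ and $\ell_h$ not false in $\sigma$.
\end{itemize}
The box $A$ of the state agrees with $\sigma$ on the main variables. It gives each gadget variable the values that it takes in the active positions. The \emph{weight} of the state is
\[
\Phi=F(\sigma)\prod_{C\text{ open}}\frac{|R_C|}{M}.
\]
We prove $T(P',A)\ge\Phi$ by induction on $\sum_t|\sigma_t|+\sum_{C\text{ open}}|R_C|$. The proposition follows by taking $\sigma^0$ and leaving all clauses open with $|R_C|=M$.

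We may assume $\Phi>1$, so by (F1) no clause is falsified. In each of the next three situations we can pass to a smaller state whose box is inside $A$ and whose weight is at least $\Phi$. Property~\ref{prop:cost}(a) then completes the step.
\begin{enumerate}
\item If $\sigma$ is not tight, shrink it without decreasing $F$.
\item If an open clause is satisfied, settle it at an active position with a true literal.
\item If neither applies and an open clause has $|R_C|=1$, make its last non-false literal true and settle the clause there. By (F3), $F$ drops by a factor of at most $M$. A factor $1/M$ also leaves the product.
\end{enumerate}

So assume that $\sigma$ is tight, and that each open clause is not satisfied and has $|R_C|\ge2$. We claim that $A$ is arc consistent. Every gadget has an active position, and the active positions supply supports for all constraints inside it. Consider a constraint $z_{r,h}=\here\Rightarrow\ell_h$. If the clause is settled at $(r,h)$, then $\ell_h$ is true and all pairs in $A$ satisfy the constraint. Otherwise some other position is active. It gives $z_{r,h}$ a value different from $\here$, and such a value is compatible with every value of the main variable. Finally, $\here$ is present only if $\ell_h$ is not false, and then it has a support. This proves the claim.

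Hence $T(P',A)$ is the sum of the costs of the children of some branching of a set $A_v$. It suffices to find smaller states, with boxes in distinct children, whose weights add up to at least $\Phi$. If $v$ lies in a gadget, its clause $C$ is open, since $|A_v|\ge2$.

\emph{Case 1: $v=x_t$.} Restrict $\sigma_t$ to each part, keep all records, and apply (F2).

\emph{Case 2: $v=s_r$.} The value of $v$ in a position $(r',h)$ depends only on $r'$. So the branching induces a partition of $R_C$ with one nonempty class for each part. Replace $R_C$ by each class in turn. The weights add up to $\Phi$.

\emph{Case 3: $v=z_{r,h}$.} Since $A_v$ has a value other than $\idle$, we have $r\in R_C$. Removing $r$ from $R_C$ gives a state in which $v$ is idle, of weight $\Phi\,(1-1/|R_C|)$.

The active positions in which $v$ is not idle are those of the form $(r,h')$ with $h'\ge h$. In the 2-way scheme, choose one whose value at $v$ is in the part that does not contain $\idle$. In the $d$-way scheme, choose the one with the largest $h'$. Its literal is the last non-false one, and its value at $v$ is again in a different part from $\idle$. Replace $\sigma$ by $\sigma|\ell_{h'}$ and settle $C$ at $(r,h')$. By (F3), this second state has weight at least
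\[
\Phi\cdot\frac1M\cdot\frac{M}{|R_C|}=\frac{\Phi}{|R_C|}.
\]
The two states lie in distinct children, and their weights add up to at least $\Phi$.
\end{proof}

\subsection{$d$-way Branching}

Let $\varphi_m$ consist of the following clauses, with literals in the order written:
\[
C_t=\neg y_1\vee\dots\vee\neg y_{t-1}\vee y_t\quad(1\le t\le m),\qquad C_{m+1}=\neg y_1\vee\dots\vee\neg y_m .
\]

\begin{theorem}\label{th:dway}
For all $d\ge3$ and $S\ge2$ there is an unsatisfiable CSP $P$, with $O(dS^2)$ variables and domain size at most $d$, that has cost $S$ in each scheme and whose unique maximal reduction $P'$ has $\Td(P')=G_d(S)$.
\end{theorem}

\begin{proof}
Let $m=S-1$ and $P=P(\varphi_m,f,d)$, where $f_t(a)=0$ exactly when $a=0$. Querying $y_1,y_2,\dots$ until the first answer $0$ is a decision tree with $S$ leaves. So $P$ has cost at most $S$.

Given $\sigma$, let $\zeta$ be the least index with $\sigma_\zeta=\{0\}$, or $m+1$ if there is none. Let $t_1<\dots<t_q$ be the undetermined indices below $\zeta$. Let $b_j$ be the number of nonzero values in $\sigma_{t_j}$. Put
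\[
\pi_h=b_1b_2\cdots b_h,\qquad F(\sigma)=\sum_{h=0}^q\pi_h ,
\]
with $\pi_0=1$. Then $F(\sigma^0)=G_d(S)$. A clause is falsified exactly when $q=0$, which gives (F1).

Restricting a variable other than $x_{t_1},\dots,x_{t_q}$ leaves $F$ unchanged. Restricting $x_{t_j}$ to $\{0\}$, or to any nonempty set of nonzero values, changes $F$ to
\[
F_0=\sum_{h<j}\pi_h\qquad\text{or}\qquad F_1=F_0+\frac1{b_j}\sum_{h>j}\pi_h,
\]
respectively. Since $\pi_j=b_j\pi_{j-1}\le b_jF_0$, we have
\[
F(\sigma)\ \le\ F_0+b_jF_1\ \le\ dF_1 .
\]
The first inequality is (F2). For (F3), let $q\ge1$ and let $C_t$ be a clause that is not satisfied. Then $t\le\zeta$. If $t<\zeta$, then $t$ is some $t_j$, the last non-false literal is $y_t$, and making it true gives $F_1\ge F(\sigma)/d$. If $t=\zeta$, the last non-false literal is $\neg y_{t_q}$. Making it true gives $F_0$ for $j=q$, and in that case $F_0=F_1$.

Proposition~\ref{prop:main} gives $\Td(P')\ge G_d(S)$. Since $G_d$ is strictly increasing, Theorem~\ref{th:upper} shows that both costs are exactly as stated.
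\end{proof}

\begin{eg}
The experiments in \cite{ZY} include problems with $d=50$ and twelve functional constraints. With these two parameters, Theorem~\ref{th:dway} gives a problem that is refuted with $13$ failures. After elimination, every $d$-way search has more than $49^{12}>10^{20}$ failures.

The short refutation is found by the dom/deg heuristic used in \cite{ZY}, with degrees taken in the constraint graph. Indeed, $y_t$ has two values and degree $1+d(m+2-t)\ge7$, while every other variable has degree at most $3$. So the heuristic selects $y_1,y_2,\dots$ in this order.
\end{eg}

\subsection{2-way Branching}

\begin{theorem}\label{th:twoway}
For all $d\ge3$ and $S\ge2$ there is an unsatisfiable CSP $P$, with domain size at most $d$, that has cost $S$ in each scheme and whose unique maximal reduction $P'$ has $\Tt(P')=H_d(S)$.
\end{theorem}

\begin{proof}
Unfold the recurrence for $H_d(S)$, always making a maximizing choice. This gives a binary tree with $S$ leaves and a pair $(a_0^t,a_1^t)$ at each internal node $t$. Let node $t$ query its own variable $y_t$, and let $f_t$ send $a_b^t$ values to $b$. For each leaf, $\varphi$ has the clause that forbids the answers leading to it. Take $P=P(\varphi,f,M)$ with $M=H_d(S)$. By Property~\ref{prop:easy}, $P$ has cost at most $S$.

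Define $F_t(\sigma)$ from the leaves upwards. It is $1$ at a leaf. At an internal node $t$, let $X_0,X_1$ be the values at its children and let $a_b=|\sigma_t\cap f_t^{-1}(b)|$. Put
\[
F_t(\sigma)=
\begin{cases}
X_0&\text{if }a_1=0,\\
X_1&\text{if }a_0=0,\\
\min\{a_0X_0+X_1,\ X_0+a_1X_1\}&\text{otherwise.}
\end{cases}
\]
Let $F$ be the function at the root. It is monotone in $\sigma$, so $1\le F(\sigma)\le F(\sigma^0)=M$, and (F3) holds. If $\sigma$ falsifies a clause, it determines a path from the root to a leaf, and $F(\sigma)=1$. This is (F1).

For (F2), let $\sigma'$ and $\sigma''$ result from the decisions $x_t=c$ and $x_t\ne c$. By symmetry assume $f_t(c)=0$. We show that
\begin{equation}\label{eq:sub}
F_u(\sigma)\le F_u(\sigma')+F_u(\sigma'')
\end{equation}
for $u=t$ and all ancestors $u$ of $t$. At $t$, the values $X_0,X_1$ are the same in all three boxes, and $F_t(\sigma')=X_0$. If $a_1=0$, then $F_t(\sigma)=X_0$. If $a_1>0$ and $a_0=1$, then $F_t(\sigma)=X_0+X_1$ and $F_t(\sigma'')=X_1$. In the remaining case,
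\[
F_t(\sigma'')=\min\{(a_0-1)X_0+X_1,\ X_0+a_1X_1\}\ge F_t(\sigma)-X_0 .
\]
So \eqref{eq:sub} holds at $t$.

At a proper ancestor $u$, the value $F_u$ is the same function of the value at the child towards $t$ in all three boxes. This function is a minimum of affine functions with nonnegative coefficients. It is therefore nondecreasing and subadditive on the nonnegative reals, and \eqref{eq:sub} passes from the child to $u$.

Proposition~\ref{prop:main} gives $\Tt(P')\ge H_d(S)$, and Theorem~\ref{th:upper} again makes both costs exact.
\end{proof}

The two theorems also give the exact gaps between the branching schemes themselves.

\begin{corollary}\label{cor:schemes}
Let $d\ge3$ and $S\ge2$, and consider unsatisfiable binary CSPs with domain size at most $d$. The maximum of $\Td$ subject to $\Tt\le S$ is $G_d(S)$. The maximum of $\Tt$ subject to $\Ts\le S$ is $H_d(S)$.
\end{corollary}

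\begin{proof}
The upper bounds are Theorem~\ref{th:upper} with $P'=P$. The reduced problem of Theorem~\ref{th:dway} has $\Tt\le S$, by the decisions $x_t=0$ or $x_t\ne0$ for $t=1,2,\dots$. That of Theorem~\ref{th:twoway} has $\Ts\le S$, by Theorem~\ref{th:upper}.
\end{proof}

The problems in Theorem~\ref{th:twoway} are larger than their search trees. The next result shows that the same exponent is approached on problems whose search trees are exponentially large.

\begin{theorem}\label{th:linear}
Fix an even $d\ge4$ and $\varepsilon>0$, and let $p=\log_2(1+d/2)$. For infinitely many $n$ there is an unsatisfiable CSP $P$, with $n$ variables and domain size at most $d$, whose unique maximal reduction $P'$ satisfies
\[
\Tt(P')\ge\Tt(P)^{\,p-\varepsilon}\qquad\text{and}\qquad \Tt(P')\ge2^{\Omega(n)}\,\Tt(P).
\]
\end{theorem}

\begin{proof}
Urquhart \cite{U87} gives infinitely many unsatisfiable formulas $\psi$, with $\nu$ variables and $O(\nu)$ clauses of bounded length, whose resolution refutations have size $2^{\Omega(\nu)}$. A decision tree yields a resolution refutation with no more clauses than the tree has nodes. So the least depth $\Delta$ of a decision tree for $\psi$ is $\Omega(\nu)$. Let $\Delta(\tau)$ be the least depth when the answers in a partial assignment $\tau$ are given in advance.

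Fix an integer $k\ge\max\{3,p/\varepsilon\}$. Replace each variable of $\psi$ by the parity of a block of $k$ new variables. That is, for each clause of $\psi$ and each assignment to its blocks whose parities falsify it, $\varphi$ has the clause forbidding that assignment. Let $a=d/2$, let $f_t(x)=x\bmod2$, and let $P=P(\varphi,f,a+1)$. Then $n=\Theta(\nu)$. Querying whole blocks gives $\Tt(P)\le2^{k\Delta}$.

Given $\sigma$, call a block complete if none of its indices is undetermined. Let $\tau$ record the parities of the complete blocks, and let $u$ count the determined indices in the other blocks. For undetermined $t$, let $\mu_t\in\{1,\dots,a\}$ be the smaller of the numbers of odd and of even values in $\sigma_t$. Put
\[
F(\sigma)=(a+1)^{(k-1)\Delta(\tau)-u}\prod_{t\text{ undetermined}}\frac{1+\mu_t}{1+a}.
\]
If $\sigma$ falsifies a clause, then $\Delta(\tau)=0$, which gives (F1).

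Suppose that some block has exactly one undetermined index. One of the two ways to determine it lowers $\Delta(\tau)$ by at most one. It also lowers $u$ by $k-1$, and removes from the product a factor that is at most $1$. So $F$ does not decrease, and $\sigma$ is not tight. Nor is $\sigma$ tight if $|\sigma_t|\ge2$ for a determined index $t$.

Now let $\sigma$ be tight. Any branching is then on an undetermined index $t$, and determining $t$ does not complete its block. Determining it in either way therefore divides $F$ by exactly $1+\mu_t\le a+1$. This gives (F3). The branch $x_t=c$ has value $F(\sigma)/(1+\mu_t)$. In the branch $x_t\ne c$, either $t$ stays undetermined and $\mu_t$ drops by at most one, or $t$ becomes determined and $\mu_t$ was $1$. In both cases the value is at least $F(\sigma)\mu_t/(1+\mu_t)$. This gives (F2).

By Proposition~\ref{prop:main}, $\Tt(P')\ge(a+1)^{(k-1)\Delta}=2^{p(k-1)\Delta}$. Both claims follow, because $p(k-1)/k\ge p-\varepsilon$ and $p(k-1)>k$.
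\end{proof}

In the reduced problems above, values of $x_t$ with the same image under $f_t$ are interchangeable. The results do not depend on this. Add, for each $t$, a gadget for the tautology $(x_t\ne0)\vee\dots\vee(x_t\ne d-1)$. The proof of Proposition~\ref{prop:main} applies unchanged to such literals. The new clause is never falsified, and it is satisfied unless $\sigma_t$ is full. In that case (F3) holds: it is automatic in Theorem~\ref{th:twoway}, and in the other two proofs the required removal of a value at most halves $F$. Now each value of each variable $v$ of $P'$ conflicts with a value of another variable that is compatible with all other values of $v$. So neighbourhood substitution \cite{Fre} removes nothing from $P'$.

\section{The Gain from Elimination}
\label{sec:gain}

We now bound the effect in the opposite direction. Call a reduction \emph{static} if, whenever $j$ is eliminated using $c_{ij}$, the cluster of $j$ is $\{j\}$ and the original problem has a constraint $c_{vj}$ functional on $j$ with $v\in K_i$. The eliminations of \texttt{Linear\_Elimination} in \cite{ZY} are of this kind.

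\begin{theorem}\label{th:gain}
Let $P$ be unsatisfiable and let $P'$ be a reduction that eliminates $\kappa$ variables. Then
\[
\Tt(P)\le2nd\,U\cdot\Tt(P'),\qquad\text{where } U=d\,(\kappa+2)^{\log_2(d+1)}.
\]
For a static reduction the bound holds with $U=1$.
\end{theorem}

\begin{proof}
Consider any stage of the reduction and a box $B$ of the problem at that stage. Extend $B$ to a box $B^+$ of $P$ by giving each eliminated variable the domain it had when it was dropped. We claim that if $a\in B_i$ has no support in $B_k$ at that stage, then
\begin{equation}\label{eq:probe}
\Tt\bigl(P,B^+[i:\{a\}]\bigr)\le U .
\end{equation}

We may assume that no set of $B^+$ is empty. Let $\gamma=\log_2(d+1)$. For each cluster $K$ formed so far, we build a tree that enumerates values from $B^+[i:\{a\}]$ for variables of $K$, without propagation. It has at most $d|K|^\gamma$ leaves, and each leaf either violates a constraint of $P$ or assigns all of $K$. By Property~\ref{prop:cluster}(c), the leaves that violate nothing are distinct expansions, so there are at most $d$ of them.

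For a single variable, enumerate its values. For the union of two clusters of sizes $s\ge s'$, take the tree of the larger one. Attach the tree of the smaller one to each leaf that violates nothing. By \eqref{eq:power}, the number of leaves is at most
\[
ds^\gamma+d\cdot d(s')^\gamma\le d(s+s')^\gamma .
\]
Apply this step once more to $K_i$ and $K_k$, whose sizes add up to at most $\kappa+2$. By Property~\ref{prop:cluster}(b,c), a leaf violating nothing would give a support of $a$ in $B_k$. So all leaves fail, and Property~\ref{prop:cost} gives \eqref{eq:probe}.

In a static reduction, each cluster is spanned by a tree of functional constraints of $P$ directed away from its representative. Suppose that $B^+[i:\{a\}]$ contains an arc consistent box $A$, and take $c\in A_k$. Following the two trees and using Property~\ref{prop:cluster}(a), we find $A_v=\{g_v(a)\}$ for $v\in K_i$ and $g_v(c)\in A_v$ for $v\in K_k$. By arc consistency the two expansions are compatible. So $c$ supports $a$, a contradiction. The box therefore fails, and \eqref{eq:probe} holds with $U=1$.

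By \eqref{eq:probe} and the branching $i=a$ or $i\neq a$, a solver for $P$ can reproduce the deletion of an unsupported value at the price of at most $U$ leaves. If the deletion empties a set, these leaves finish the refutation of the box. An optimal 2-way tree for $P'$ has $2\Tt(P')-1$ nodes, and propagation makes at most $nd$ deletions at each. The reduction itself makes at most $nd$ deletions, and its eliminations do not change the extended box. Reproducing all these deletions and copying all branchings gives the bound.
\end{proof}

No polynomial bound of this kind holds for $d$-way branching.

\begin{proposition}\label{prop:gain}
For each $m\ge1$ there is an unsatisfiable CSP $P$, with $O(m^2)$ variables and domain size at most $6$, such that $\Td(P)\ge2^m$ and elimination through equality constraints gives a problem of cost $1$.
\end{proposition}

\begin{proof}
Take Boolean variables $y_1,\dots,y_m$. For each clause of $\varphi_m$, add a single chain $z_1,\dots,z_w$ with its literals as inputs, and Boolean variables $u,u'$ with
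\[
z_1=\idle\Rightarrow u=0,\qquad z_1=\idle\Rightarrow u'=1,\qquad u=u'.
\]
Then replace every value of every variable by two copies, distinguished by a tag. The implications ignore tags, while $u=u'$ also equates tags.

Once each $u'$ is eliminated, the idle values of each $z_1$ have no support. Arc consistency on the chains of $C_1,\dots,C_m$ then forces $y_1=1,\dots,y_m=1$ in turn, and the chain of $C_{m+1}$ fails. So the reduced problem has cost $1$.

For the lower bound, a state consists of a partial assignment to the $y_t$, some clauses settled at true literals, and tags for some variables whose untagged value is fixed. The tags of $u$ and $u'$ are fixed together. A clause settled at $\ell_h$ has $z_1=\dots=z_{h-1}=\nxt$, $z_h=\here$, the rest of the chain idle, and $u=u'=0$. An unsettled clause keeps all values of $u$ and $u'$. Its chain keeps $\idle$ and the values that settling at any non-false literal would use. Unassigned $y_t$ and unfixed tags are unrestricted.

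Let $q$ count the unassigned $y_t$ that precede every variable assigned $0$. We show by induction on the box of a state that its cost is at least $2^q$. Let $q\ge1$, so that no clause is falsified. Then the box is arc consistent. The only points to check beyond those in Proposition~\ref{prop:main} concern an unsettled clause. There $z_1=\idle$ is supported by $u=0$ and by $u'=1$, and a non-idle value of $z_1$ supports all values of $u$ and $u'$.

Consider a $d$-way branching on $v$. The tag of $v$ is not fixed. If its untagged value is not yet fixed, fix it as follows. If $v=y_t$, assign it $1$. Otherwise settle its clause, at a true literal if there is one, and else by making the last non-false literal true. As in the proof of Theorem~\ref{th:dway}, $q$ drops by at most one. The two tags of $v$ now give states in distinct children, each of cost at least $2^{q-1}$. Initially $q=m$.
\end{proof}

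\section{Related Work}
\label{sec:related}

We first discuss elimination methods, then restrictions on branching, and finally the sources of our techniques.

\subsection{Functional Constraints and Variable Elimination}

David \cite{Dav} used pivot consistency to confine search to a set of variables that determine the others. Variable substitution for functional constraints is due to Zhang, Yap, Li and Marisetti \cite{ZYLM} and Zhang and Yap \cite{ZY}. The latter paper bounds the time of the reduction, compares the domains left by arc consistency, and measures search experimentally. Theorems~\ref{th:upper}--\ref{th:twoway} give the corresponding worst-case statement for search. For bi-functional constraints, Theorem~\ref{th:upper} supports the explanation in \cite{ZY}: any slowdown on an unsatisfiable problem disappears under a suitable ordering. For general functional constraints there is a second cause, though we do not claim that it accounts for those particular experiments. Other elimination rules for binary CSPs are studied by Cooper, El Mouelhi and Terrioux \cite{CET}.

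\subsection{Restricted Branching}

The closest result is that of Hwang and Mitchell \cite{HM}. They give problems with 2-way search trees of size $O(d^2n)$ whose $d$-way trees are exponentially large. A 2-way decision is a decision on a Boolean function of one variable, so their separation already suggests that elimination can be very costly for a $d$-way solver. They model search by tree-like resolution, in which inference steps are counted, and their separations are nearly optimal in that model. We count the failures of a solver for which arc consistency is free. For this measure Corollary~\ref{cor:schemes} gives the exact extremal function for all $S\ge2$ and $d\ge3$. The improvement is in terms of $S$ and $d$, and we do not claim a larger $d$-way separation in terms of $n$.

Set branching has been studied as a practical technique \cite{KB,BPS}. We know of no earlier determination of its worst-case advantage over 2-way branching, or of the exponent $\log_2(1+d/2)$.

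In propositional satisfiability, restricting decisions to the input variables of a circuit can lengthen optimal proofs superpolynomially, both without and with clause learning \cite{JJN,JJ}. The dependent variables there are functions of many inputs. With binary functional constraints each is a function of one variable, and on Boolean domains nothing is lost. Bacchus, Chen, van Beek and Walsh \cite{BCBW} compare search on non-binary problems with search on their binary encodings.

\subsection{Proof Techniques}

The induction in Proposition~\ref{prop:main} is a weighted adversary argument, in the tradition of the Prover--Delayer games of Pudl\'ak and Impagliazzo \cite{PI} and Beyersdorff, Galesi and Lauria \cite{BGL}. A single chain is a form of the usual splitting of a long clause. The device needed for exact bounds is the selection among $M$ chains, together with the weight $|R_C|/M$. Parity substitution, used in Theorem~\ref{th:linear}, is a standard way to turn depth into tree size; see \cite{U11}. The enumeration in Theorem~\ref{th:gain} uses the familiar rule of charging a merge to its smaller side.

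\section{Conclusion}
\label{sec:conclusion}

We have determined how much variable substitution can enlarge the smallest search tree of an unsatisfiable binary CSP when arc consistency is maintained. A cost of $S$ can become $G_d(S)$ with $d$-way branching and $H_d(S)$ with 2-way branching, and no more. For a 2-way solver and fixed $d\ge4$, the possible loss is exponential in $n$ and the possible gain is polynomial.

The proofs also indicate a remedy. The loss comes from ignoring the eliminated variables during search. A solver that can still split the domain of $i$ according to the maps $g_v$ can copy any search on the original problem, as in Theorem~\ref{th:upper}, while keeping the stronger propagation.

We have not treated satisfiable problems or solvers that learn. We also leave open a closed form for the growth of $H_d$ for odd $d\ge5$, and whether the factor $U$ in Theorem~\ref{th:gain} is needed when newly created functional constraints are used.

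\end{document}
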